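# THE SECOND TERM IN THE LAW OF THE ITERATED LOGARITHM FOR SET-INDEXED SUMS AND THE ESTIMATION OF INTEGRAL REGRESSION FUNCTIONS

Claude

*Autonomous unpublished manuscript*

Independent centered errors are placed at arbitrary nonrandom points, and their sums are maximized over a Vapnik–Chervonenkis class containing the whole space. The errors are assumed to be dominated by a square integrable variable, with average variance bounded away from zero. An exact upper and lower class test is obtained for the maximum. It agrees with the Kolmogorov–Erdős test for all placements of the points if and only if the class has finite breadth, as the orthants do. As the placement varies, the coefficient of the triple logarithm in the law of the iterated logarithm, normed by truncated variances, fills exactly an interval $[3,3+\kappa]$, where $\kappa$ is a combinatorial exponent of the class. An application to Brunk's estimator is given.

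*AMS subject classifications.* Primary 60F15; secondary 60G15, 62G20.

*Key words and phrases.* Integral tests, laws of the iterated logarithm, Vapnik–Chervonenkis classes, partially ordered sets, integral regression functions.

## 1. Introduction

Let $X_1,X_2,\ldots$ be independent random variables with mean zero, and attach to $X_k$ a nonrandom point $t_k$ of a set $T$. We call $\{t_k\}$ the *design*; repetitions are allowed. For a class $\mathscr C$ of subsets of $T$, put
$$S_n(C)=\sum_{\{k\le n:\,t_k\in C\}}X_k,\qquad S_n(\mathscr C)=\max_{C\in\mathscr C}S_n(C).$$
We assume throughout that $T\in\mathscr C$, and write $s_n^2=\sum_{k\le n}EX_k^2$, $\log_2x=\log\log x$ and $\log_3x=\log\log_2x$. The leading example is the class $\mathscr W$ of orthants $\{s:s\ll t\}$ for the coordinatewise order on $R^\beta$. Adjoining $R^\beta$ to it does not change $S_n(\mathscr W)$.

The maximum $S_n(\mathscr W)$ controls the error of Brunk's (1970) estimator of an integral regression function. Makowski (1973, 1976) obtained almost sure rates for that estimator, and Smythe (1980) proved a strong law for $S_n(\mathscr W)$. Wright (1981, Theorem 2) gave the exact constant. He assumed that, for some random variable $X$,
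$$P[|X_k|\ge y]\le P[|X|\ge y]\ \text{ for all }k,y,\qquad EX^2<\infty,\qquad \liminf s_n^2/n>0, \tag{1}$$
and concluded that $\limsup S_n(\mathscr W)/(2s_n^2\log_2s_n^2)^{1/2}=1$ a.s. for every design. The ordinary sums $X_1+\cdots+X_n$ obey the same law, so at this precision neither the class nor the design is visible. Our purpose is to find where they become visible.

For ordinary sums the sharp form of the law is the integral test of Kolmogorov and Erdős (see Erdős (1942)). Feller (1946) stated it, with truncated variances, for identically distributed variables of finite variance; see Bai (1989) and Einmahl (1989) for complete proofs. Dierickx and Einmahl (2018) and Einmahl (2021) treat vectors in Euclidean space. For empirical processes, Alexander (1984) proved a law of the iterated logarithm over Vapnik–Chervonenkis (VC) classes, and Adler and Brown (1986) gave upper and lower class results for multivariate empirical distribution functions. These results concern identically distributed summands, whereas our design need not even have a limiting distribution. The maximal inequality of Bednorz and Latała (2014, Section 8) allows any VC class and any design, but it loses a constant factor in the level.

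Under a condition weaker than (1), Theorem 1 gives an exact integral test for every VC class and every design. It uses sums $B_n$ of truncated variances, and $B_n\sim s_n^2$ under (1). From it we derive two classifications, both valid under (1). Theorem 2 shows that the Kolmogorov–Erdős test holds for all designs if and only if $\mathscr C$ has finite breadth. This covers $\mathscr W$, and so turns Wright's theorem into an integral test with no added hypothesis. Theorem 3 shows that, for a VC class,
$$\Lambda=\limsup_{n\to\infty}\frac{S_n(\mathscr C)-(2B_n\log_2B_n)^{1/2}}{\{B_n/(8\log_2B_n)\}^{1/2}\log_3B_n}$$
is a.s. constant, and that its set of values over all designs is exactly $[3,3+\kappa]$. The exponent $\kappa$ counts the ways in which members of $\mathscr C$ can omit boundedly many points of a finite set. It is $0$ for orthants and $\lfloor\beta/2\rfloor$ for half-spaces of $R^\beta$. Section 4 returns to Brunk's estimator.

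## 2. Asymptotic behavior of $S_n(\mathscr C)$

Given $p>2$ and positive numbers $a_k$, set
$$\psi(x)=\min(|x|,|x|^p),\qquad X_k'=X_kI[|X_k|\le a_k],\qquad v_k=\operatorname{Var}X_k',\qquad B_n=\sum_{k\le n}v_k.$$
Our assumption is that
$$B_n\to\infty,\qquad a_n^2=O(B_n),\qquad \sum_kE\psi(X_k/a_k)<\infty. \tag{2}$$
Under (1) we always take $p=3$ and $a_k=k^{1/2}$. Then (2) holds and $B_n\sim s_n^2$, because $\sum_k\psi(xk^{-1/2})\le5x^2$ and
$$0\le EX_k^2-v_k\le2EX^2I[|X|>k^{1/2}].$$
Condition (2) also holds, with $B_n=s_n^2$, for uniformly bounded variables with $s_n\to\infty$ at any rate.

All measures on $T$ will be finite and finitely supported. For such a measure $\nu$, let $G_\nu(A)=\sum_{t\in A}\nu\{t\}^{1/2}g_t$, where the $g_t$ are independent standard normal variables. Let $\mathscr D=\{T\setminus C:C\in\mathscr C\}$, and for $\mathscr E\subset\mathscr D$ define
$$Z(\mathscr E)=\max_{D\in\mathscr E}\{G_\nu(D)-\nu(D)\},\qquad H(\nu)=Ee^{Z(\mathscr D)}.$$
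Since $\varnothing\in\mathscr D$, we have $H\ge1$. The design enters through the probability measures
$$Q_s=s^{-1}\sum_k(B_k\wedge s-B_{k-1}\wedge s)\,\delta_{t_k},\qquad s>0.$$
For a positive nondecreasing function $\phi$, write $u(s)=s^{1/2}\phi(s)$ and
$$I(\phi)=\int_1^\infty H(\phi^2(s)Q_s)\,\phi(s)\,e^{-\phi^2(s)/2}\,\frac{ds}s. \tag{3}$$
Finally, let $h(s)=(s/\log_2s)^{1/2}$. Formulas with iterated logarithms are meant for large arguments.

**THEOREM 1.** *Let $\mathscr C$ be a VC class containing $T$, and assume (2). For every design and every positive nondecreasing $\phi$,*
$$P[S_n(\mathscr C)>B_n^{1/2}\phi(B_n)\ \text{i.o.}]=0\ \text{or}\ 1$$
*according as $I(\phi)$ is finite or infinite. More precisely, in the two cases respectively,*
$$\limsup_{n\to\infty}\{S_n(\mathscr C)-u(B_n)\}/h(B_n)=-\infty\ \text{or}\ +\infty\quad\text{a.s.} \tag{4}$$

We recall some standard facts. The letters $K,c$ denote positive constants, which never depend on $\nu$ or on a running index. Let $d\ge1$ bound the VC dimension, and let $m=\nu(T)$ and $0<r\le m$. An *$r$-net* of a class is a maximal subclass whose members have pairwise distances $\nu(D\triangle D')>r$. It has at most $K(m/r)^d$ members (Haussler (1995)). If $\Omega_r$ is the maximum of $|G_\nu(D)-G_\nu(D')|$ over pairs at distance at most $r$, Dudley's entropy bound therefore gives
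$$E\Omega_r\le K\{r\log(em/r)\}^{1/2}. \tag{5}$$
This remains true with random signs in place of the $g_t$. If $V$ is a maximum of centered jointly normal variables with variances at most $r$, Gaussian concentration gives
$$Ee^{\theta V}\le\exp(\theta EV+\theta^2r/2),\qquad\theta>0. \tag{6}$$
(See Ledoux and Talagrand (1991).) In particular, over any VC class,
$$P[\max_D|G_\nu(D)|>ym^{1/2}]\le Ke^{-y^2/4},\qquad y\ge0. \tag{7}$$

Three lemmas precede the proof of Theorem 1. The first rests on the conditioning argument that leads to the constants of Pickands and Piterbarg (see Piterbarg (1996)), carried out uniformly in $\nu$. Put $\mathscr D_r=\{D\in\mathscr D:\nu(D)\le r\}$.

**LEMMA 1.** *For $m=\nu(T)\ge2$ and $r>0$,*
$$Ee^{3Z(\mathscr D)/2}\le Km^d,\qquad Ee^{Z(\mathscr D\setminus\mathscr D_r)}\le Km^de^{-r/4}. \tag{8}$$
*As $m\to\infty$, uniformly in $\nu$ and for $y$ in bounded sets,*
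$$P[\max_{C\in\mathscr C}G_\nu(C)>m+y]\sim(2\pi m)^{-1/2}e^{-m/2-y}H(\nu). \tag{9}$$

PROOF. If $\mathscr N$ is a $1$-net of $\mathscr E$, then $Z(\mathscr E)\le Z(\mathscr N)+1+\Omega_1$. Also,
$$E\exp\{\theta(G_\nu(D)-\nu(D))\}=\exp\{(\theta^2/2-\theta)\nu(D)\}.$$
Thus $Ee^{2Z(\mathscr N)}\le|\mathscr N|$, and $Ee^{3Z(\mathscr N)/2}\le|\mathscr N|e^{-3r/8}$ when $\mathscr E=\mathscr D\setminus\mathscr D_r$. For fixed $\theta$, (5) and (6) give $Ee^{\theta\Omega_1}\le\exp(K(\log m)^{1/2})$. The two parts of (8) follow from Hölder's inequality with exponents $(4/3,4)$ and $(3/2,3)$.

Let $\rho=m^{1/4}$. Consider first the sets $C$ with $\nu(C)<m-\rho$, and take an $m^{-1}$-net of them. For large $m$, (5) and (6) give $P[\Omega_{1/m}>3]\le e^{-2m}$. The probability that $G_\nu(C)>m+y$ for one of these sets is therefore at most
$$e^{-2m}+Km^{2d}\exp\Big\{-\frac{(m+y-3)^2}{2(m-\rho)}\Big\}\le Km^{2d}e^{-m/2-\rho/2}.$$
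This is negligible in (9), since $H\ge1$.

For the other sets, write $\xi=G_\nu(T)$ and $G_\nu(D)=G^0(D)+\xi\nu(D)/m$, so that $G^0$ is independent of $\xi$. Define
$$f(w)=\max_{D\in\mathscr D_\rho}\{-G^0(D)-\nu(D)-w\nu(D)/m\},\qquad V=f(0)\ge0.$$
The function $f$ is convex and nonincreasing, with Lipschitz constant $\eta=m^{-3/4}$, and $f(\xi)$ is distributed as $Z(\mathscr D_\rho)$. Since $Ee^{\pm\eta|\xi|}\to1$, independence and (8) show that $H(\nu)\sim Ee^V$. Jensen's inequality and (8) give $Ee^{3V/2}\le Km^d$.

When $\xi=m+w$, the maximum of $G_\nu(T\setminus D)$ over $\mathscr D_\rho$ is $m+w+f(w)$. It exceeds $m+y$ exactly when $w>w^*$, where $w^*=\theta(y-V)$ for some $\theta\in[1,(1-\eta)^{-1}]$ determined by $G^0$. This event has probability
$$(2\pi m)^{-1/2}e^{-m/2}\,E\int_{w^*}^\infty e^{-w-w^2/(2m)}\,dw.$$
On $[V\le\rho]$ the integral is $(1+o(1))e^{V-y}$, uniformly. On $[V>\rho]$ both the integral and $e^{V-y}$ are at most $Ke^{5V/4}$, and
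$$Ee^{5V/4}I[V>\rho]\le Km^de^{-\rho/4}\to0.$$
This proves (9). ∎

For a standard Brownian motion $W$, set
$$W_s(C)=\sum_{\{k:\,t_k\in C\}}\{W(B_k\wedge s)-W(B_{k-1}\wedge s)\},\qquad W_s(\mathscr C)=\max_{C\in\mathscr C}W_s(C).$$
Then $W_s(\cdot)$ is distributed as $G_{sQ_s}$. Call $\phi$ *regular* if it is nondecreasing and $\log_2s\le\phi^2(s)\le4\log_2s$ for large $s$.

**LEMMA 2.** *If $\phi$ is regular, then $\limsup_{s\to\infty}\{W_s(\mathscr C)-u(s)\}/h(s)$ is a.s. $-\infty$ or $+\infty$ according as $I(\phi)$ is finite or infinite.*

PROOF. Let $q(s,u)=P[W_s(\mathscr C)>u]$ and $x=us^{-1/2}$. By (9), as $x\to\infty$, uniformly in $s$ and for bounded $y$,
$$q(s,u+ys/u)\sim e^{-y}q(s,u),\qquad q(s,u)\sim(2\pi)^{-1/2}x^{-1}e^{-x^2/2}H(x^2Q_s). \tag{10}$$
Hence, for large $x$, $q(s,u'-s/u)\le3q(s,u')$ whenever $u/2\le u'\le u$. Iteration gives
$$q(s,u-ys/u)\le3^{y+1}q(s,u) \tag{11}$$
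for $0\le y\le x^2/2$. For larger $y$ the right side exceeds one, so (11) holds for all $y\ge0$.

For $s\le s'$, the variable $\Delta(s,s')=\max_C\{W_{s'}(C)-W_s(C)\}$ is independent of the path up to time $s$, and (7) applies to it with $m=s'-s$. Lévy's symmetry argument gives
$$P[\sup_{s\le s'}W_s(\mathscr C)>u]\le2q(s',u),\qquad P[\Delta(s,s')>u]\le2q(s',u). \tag{12}$$
If $s'-s=O(s/x^2)$, then (12), (11) and (7) yield
$$q(s,u)/2\le q(s',u)\le Eq(s,u-\Delta(s,s')^+)\le Kq(s,u).$$

Fix $\gamma>0$ and use Erdős' sequence $r_i=\exp(i/\log i)$, for large $i$. Put $u_i=u(r_i)$, $h_i=\gamma h(r_i)$ and $q_i=q(r_i,u_i)$. Since $r_{i+1}/r_i-1\sim1/\log i$ and $\log_2r_i\sim\log i$, the preceding estimates show that
$$q(s,u)\asymp q_i\quad\text{for }r_{i-1}\le s\le r_{i+1}\text{ and }u=u_i+O(h_i).$$
By monotonicity of $u(\cdot)$, we get $q(s,u(s))\ge cq_i$ on $[r_{i-1},r_i]$ and $q(s,u(s))\le Kq_i$ on $[r_i,r_{i+1}]$. By (10), the integrand in (3) is of exact order $q(s,u(s))s^{-1}\log_2s$. So $I(\phi)$ and $\sum q_i$ converge or diverge together.

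If they converge, (12) and the Borel–Cantelli lemma give $\sup_{s\le r_{i+1}}W_s(\mathscr C)\le u_i-h_{i+1}$ eventually. The limit superior is then at most $-\gamma$.

Suppose they diverge, and let $A_i=[u_i+h_i<W_{r_i}(\mathscr C)\le u_i+2h_i]$. By (10), $P(A_i)\asymp q_i$. For $j>i$,
$$P(A_i\cap A_j)\le P(A_i)\,p_{ij},\qquad p_{ij}=P[\Delta(r_i,r_j)>u_j-u_i-h_i].$$
If $j-i\ge(\log i)^3$, then $u_i+h_i\le h_j$, because $\log(r_j/r_i)\ge(j-i)/(2\log j)$. In this case (12) gives $p_{ij}\le Kq_j$. If $j-i<(\log i)^3$, then
$$\frac{u_j-u_i-h_i}{(r_j-r_i)^{1/2}}\ge\tfrac12\phi(r_i)(1-r_i/r_j)^{1/2}-K\ge c\min(j-i,\log i)^{1/2}-K.$$
By (7), the sum of $p_{ij}$ over these $j$ is bounded in $i$. The Kochen–Stone (1964) form of the Borel–Cantelli lemma now gives $P[A_i\text{ i.o.}]>0$. So the limit superior is at least $\gamma$ with positive probability. Since $h(s)\to\infty$, this is a tail event for the increments of $W$, and it has probability one. As $\gamma$ was arbitrary, the lemma follows. ∎

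We need to approximate $S_n$ by $W_s$ only when one of them is large. This idea, and the double truncation used below, come from Feller (1946) and Einmahl (1989). The coupling on a net follows Berthet and Mason (2006).

**LEMMA 3.** *Under (2), $\{X_k\}$ and $W$ can be defined on one probability space so that the following holds a.s. For all large $n$ and all $s\in[B_n,B_{n+1}]$, either*
$$|S_n(\mathscr C)-W_s(\mathscr C)|\le h(s)\qquad\text{or}\qquad\max\{S_n(\mathscr C),W_s(\mathscr C)\}\le\tfrac12(s\log_2s)^{1/2}.$$

PROOF. We use two published inequalities for a finite sum $S$ of independent centered random vectors, each of norm at most $\tau$.

(a) In any normed space, $P[\|S\|>y]\le2\exp\{-cy/(E\|S\|+\tau)\}$ (Ledoux and Talagrand (1991), Theorem 6.21).

(b) In Euclidean $R^N$, for each $y>0$, $S$ can be coupled with a centered normal vector $S'$ of the same covariance so that $P[|S-S'|>y]\le KN^2\exp\{-cy/(N^2\tau)\}$ (Zaitsev (1987), in the form (1.1) of Berthet and Mason (2006)).

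The constants in both are universal.

Let $\xi_k$ be finitely many independent centered variables with $|\xi_k|\le\delta\le1$ and $\sum E\xi_k^2\le1$. Let $J$ range over a VC class of index sets, each satisfying $\sum_JE\xi_k^2\le\delta$. We claim that
$$P\Big[\max_J\Big|\sum_J\xi_k\Big|>y\Big]\le2\exp(-cy\delta^{-1/4}), \tag{13}$$
with $c$ depending only on the VC dimension. Put $\hat m=\sum\xi_k^2$ and $\hat r=\max_J\sum_J\xi_k^2$. Symmetrization and a conditional use of (5) bound the expected maximum in (13) by $KE(\hat r\hat m)^{1/4}\le K(E\hat r)^{1/4}$. Symmetrizing the squares in the same way gives $E\hat r\le\delta+KE(\sum\xi_k^4)^{1/2}\le K\delta$. Now (a) yields (13).

*Truncation.* The index sets $\{k\le n:t_k\in C\}$, for $n\ge1$ and $C\in\mathscr C$, form a VC class $\mathscr J$. Let $d'\ge1$ bound its dimension and put $\alpha=40d'$. Differences of two members of $\mathscr J$ also form a VC class. For $j\ge3$ let
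$$I_j=\{k:4^{j-1}<B_k\le4^j\},\qquad\ell_j=\log j,\qquad\tau_j=2^j\ell_j^{-\alpha},$$
$$\epsilon_j=\sum_{k\in I_j}E\psi(X_k/a_k),\qquad\bar\epsilon_j=\sum_{3\le i\le j}2^{i-j}\epsilon_i.$$
Then $\sum\bar\epsilon_j<\infty$, and $a_k\le K2^j$ on $I_j$. The finitely many indices with $B_k\le16$ make a bounded contribution and are left out of the sums below. By (2), a.s. $X_k=X_k'$ for all large $k$.

For $k\in I_j$, let $Y_k$ be $X_k'I[|X_k'|\le\tau_j]$ minus its mean, and put $R_k=X_k'-Y_k$ and $w_k=EY_k^2$. We have $|R_k|\le3a_k$ and
$$|EX_k'|\le a_kE\psi(X_k/a_k),\qquad E|X_k'|I[|X_k'|>\tau_j]\le a_k^p\tau_j^{1-p}E\psi(X_k/a_k).$$
Summing over the $k$ with $B_k\le4^j$, we obtain
$$\sum|EX_k'|\le K2^j,\qquad\sum w_k\le K4^j,\qquad\sum E|R_k|\le K2^j\ell_j^{\alpha p}\bar\epsilon_j. \tag{14}$$
For any sequence $\{\xi_k\}$, write $\|\xi\|_j=\max_{J\in\mathscr J}|\sum_{k\in J,\,B_k\le4^j}\xi_k|$.

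*Coupling.* Give $k\in I_j$ the mass $4^{-j}w_k$, and choose an $\ell_j^{-12}$-net of $\mathscr J$. It has $N\le K\ell_j^{12d'}$ members. Apply (b) to the vectors $(Y_kI[k\in J])$, indexed by $J$ in the net, whose lengths are at most $2N^{1/2}\tau_j$. We obtain independent standard normal variables $g_k$, $k\in I_j$, such that
$$\Big|\sum_{J\cap I_j}(Y_k-w_k^{1/2}g_k)\Big|\le2^j/\ell_j$$
for all $J$ in the net, except with probability $K\exp(-c\ell_j^2)$.

Replacing each $J\in\mathscr J$ by a nearest member of the net changes these sums by at most $K2^j/\ell_j$, with an exceptional probability of the same form. For the $Y_k$ this follows from (13) with $\xi_k=c2^{-j}Y_k$ and $\delta=\ell_j^{-12}$. For the normal variables it follows from (5) and (6).

Carry out this construction independently in the different blocks. The exceptional probabilities are summable, and $\sum_{i\le j}2^i/\ell_i=O(2^j/\ell_j)$, so
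$$\|Y-w^{1/2}g\|_j=O(2^j/\ell_j)\quad\text{a.s.} \tag{15}$$
Using independent Brownian bridges, construct $W$ with $W(B_k)-W(B_{k-1})=v_k^{1/2}g_k$.

*Exceptional blocks.* Let $U_j=2^{-j}(\|X'\|_j+\|Y\|_j)$. By (14) and (13) with $\delta=1$,
$$P[U_j>y]\le Ke^{-cy}.$$
By (12) and (7), $2^{-j}\sup_{s\le4^j}W_s(\mathscr C)$ obeys the same bound. Call $j$ *exceptional* if $\bar\epsilon_j>\ell_j^{-\alpha p-4}$. The sum of $\ell_j^{-\alpha p-4}$ over exceptional $j$ is finite. Hence both variables are a.s. $o(\ell_j^{1/2})$ along the exceptional indices.

If $j$ is not exceptional, then
$$\sum_{B_k\le4^j}(v_k^{1/2}-w_k^{1/2})^2\le\sum_{B_k\le4^j}ER_k^2\le K4^j\ell_j^{-4},$$
and $v_k\le a_k^2\epsilon_j^{2/p}\le K4^j\ell_j^{-4}$ for $k\in I_j$. By (7), $\|(v^{1/2}-w^{1/2})g\|_j\le2^j/\ell_j$ except with probability $K\exp(-c\ell_j^2)$. The increments of $W$ over subintervals of $[0,4^j]$ of length at most $K4^j\ell_j^{-4}$ are bounded by $2^j/\ell_j$, except with probability $K\ell_j^4\exp(-c\ell_j^2)$. Together with (15), this shows that a.s.
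$$\max_C\Big|W_s(C)-\sum_{\{k\le n:\,t_k\in C\}}Y_k\Big|=O(2^j/\ell_j), \tag{16}$$
uniformly over nonexceptional $j$, $n+1\in I_j$ and $s\in[B_n,B_{n+1}]$.

*The remainders.* Replacing one $X_k$ by an independent copy changes $U_j$ by at most $K$. Therefore $P[U_j>y\mid X_k]\le P[U_j>y-K]$, and by (14),
$$P\Big[\sum_{B_k\le4^j}|R_k|>\frac{2^j}{\ell_j},\ U_j>\frac{\ell_j^{1/2}}6\Big]\le\frac{\ell_j}{2^j}\sum_{B_k\le4^j}E|R_k|\,I\Big[U_j>\frac{\ell_j^{1/2}}6\Big]\le K\ell_j^{\alpha p+1}e^{-c\ell_j^{1/2}}\bar\epsilon_j.$$
This is summable, so a.s. only finitely many of these events occur.

Now let $n$ be large, $n+1\in I_j$ and $s\in[B_n,B_{n+1}]$. Since $v_k\le a_k^2\{E\psi(X_k/a_k)\}^{2/p}=o(B_k)$, we have $4^j/5\le s\le4^j$. Thus $2^j/\ell_j=o(h(s))$ and $\frac12(s\log_2s)^{1/2}\ge2^j\ell_j^{1/2}/5$. If $j$ is exceptional, the second alternative of the lemma holds. By (16), it also holds if $j$ is not exceptional and $U_j\le\ell_j^{1/2}/6$. In the remaining case $\sum_{B_k\le4^j}|R_k|\le2^j/\ell_j$, and (16) gives the first alternative. ∎

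PROOF (THEOREM 1). Suppose first that $\phi$ is regular. If $I(\phi)<\infty$, then (4) follows from Lemmas 2 and 3 with $s=B_n$. If $I(\phi)=\infty$ and $\gamma>1$, there are a.s. arbitrarily large $s$ with $W_s(\mathscr C)>u(s)+\gamma h(s)$. At such times the first alternative of Lemma 3 must hold. For $B_n\le s\le B_{n+1}$ it gives $S_n(\mathscr C)>u(B_n)+(\gamma-1)h(B_n)$, which proves (4).

For general $\phi$, put $\chi(s)=(\log_2s)^{1/2}$ and $\phi^*=\min\{\max(\phi,\chi),2\chi\}$, which is regular. By (8), $H(x^2Q_s)xe^{-x^2/2}\le Ke^{-x^2/3}$ for large $x$. Hence $I(2\chi)<\infty$, and the set where $\phi\ge2\chi$ contributes a finite amount to both $I(\phi)$ and $I(\phi^*)$. If $\phi(s)<\chi(s)$ for arbitrarily large $s$, then both integrals diverge, since by monotonicity each exceeds $c(\log s)^{1/2}$ for such $s$. So the two integrals always converge or diverge together.

If they converge, then $\phi^*\le\phi$ eventually, and (4) passes from $\phi^*$ to $\phi$. If they diverge, note that a.s. $S_n(\mathscr C)\le2B_n^{1/2}\chi(B_n)$ eventually. At every large $n$ with $S_n(\mathscr C)>B_n^{1/2}\phi^*(B_n)$ we therefore have $\phi^*(B_n)<2\chi(B_n)$, and so $\phi(B_n)\le\phi^*(B_n)$. Again (4) passes to $\phi$. ∎

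Since $1\le H(\nu)\le Km^d$, the choices $\phi^2=(2\pm\epsilon)\log_2s$ recover Theorem 2 of Wright (1981) and extend it to every VC class containing $T$. That theorem was not used above. (The symmetrization in its published proof doubles the variance, which appears to cost a factor $2^{1/2}$.)

## 3. Dependence on the class and the design

Call a finite set $A\subset T$ a *star* if for each $t\in A$ some $C\in\mathscr C$ has $A\setminus C=\{t\}$. The *breadth* $b$ of $\mathscr C$ is the supremum of the sizes of its stars. It is the star number of Hanneke and Yang (2015) with the center fixed at $T$. Every shattered set is a star, so finite breadth implies the VC property.

Let $\pi_k(N)$ be the largest number of distinct sets $A\setminus C$, $C\in\mathscr C$, of size at most $k$ that can be obtained from one set $A$ with $|A|\le N$. Define
$$\kappa=\sup_k\ \limsup_{N\to\infty}\frac{\log\pi_k(N)}{\log N}.$$
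By Sauer's lemma, $0\le\kappa\le d$. Let
$$I_0(\phi)=\int_1^\infty\phi(s)e^{-\phi^2(s)/2}\,\frac{ds}s$$
be the Kolmogorov–Erdős integral.

**THEOREM 2.** *Let $\mathscr C$ be any class containing $T$. If $b<\infty$ and (2) holds, then for every design the conclusions of Theorem 1 hold with $I_0$ in place of $I$. If $b=\infty$ and (1) holds, there are a design and a positive nondecreasing $\phi$ such that*
$$I_0(\phi)<\infty\qquad\text{and}\qquad P[S_n(\mathscr C)>B_n^{1/2}\phi(B_n)\ \text{i.o.}]=1.$$

**THEOREM 3.** *Let $\mathscr C$ be a VC class containing $T$. Under (2), for every design, $\Lambda$ is a.s. equal to a constant in $[3,3+\kappa]$. Under (1), every number in this interval is the value of $\Lambda$ for some design.*

Both proofs depend on the size of $H$. For lower bounds we use the following consequence of Jensen's inequality. If $\theta>0$, $\zeta$ is a measure and $\varnothing\ne\mathscr E\subset\mathscr D$, then
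$$\log H(\theta\nu+\zeta)\ge\theta^{1/2}E\max_{\mathscr E}G_\nu(D)-\theta\max_{\mathscr E}\nu(D)-\zeta(T). \tag{17}$$
Indeed, $G_{\theta\nu+\zeta}$ is distributed as $\theta^{1/2}G_\nu$ plus an independent centered process.

**LEMMA 4.** *Let $\mathscr C$ be a VC class containing $T$.*

(i) *If $b<\infty$, then $\sup_\nu H(\nu)<\infty$.*

(ii) *$H(\nu)\le m^{\kappa/2+o(1)}$, uniformly as $m=\nu(T)\to\infty$.*

(iii) *If $\kappa>0$, there are measures $\nu_i$, with all atoms of mass at least one and total masses $m_i\to\infty$, such that $H(\theta_i\nu_i+\zeta_i)\ge m_i^{\kappa/2-o(1)}$ whenever $\theta_i\to1$ and $\zeta_i(T)\le1$.*

PROOF. (i) We use a covering argument of Hanneke and Yang (2015). Take a minimal subfamily of $\mathscr D_r$ covering all atoms of $\nu$ that lie in members of $\mathscr D_r$. Each of its sets contains an atom belonging to none of the others, and these atoms form a star. So the union of $\mathscr D_r$ has mass at most $br$. Applying (7) to the restriction of $\nu$ to this union gives $E\max_{\mathscr D_r}G_\nu(D)\le Kr^{1/2}$. By (6),
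$$H(\nu)\le\sum_{r=1}^\infty e^{1-r}E\exp\{\max_{\mathscr D_r}G_\nu(D)\}\le\sum_{r=1}^\infty\exp(1-r/2+Kr^{1/2})<\infty.$$

(ii) Fix $0<\epsilon<1$, put $r=\epsilon\log m$ and $R=4d\log m$, and let $\mathscr N$ be an $r$-net of $\mathscr D_R$. By (8), the Cauchy–Schwarz inequality, (5) and (6), for large $m$,
$$H(\nu)\le K+e^r\big(Ee^{2Z(\mathscr N)}\,Ee^{2\Omega_r}\big)^{1/2}\le K+|\mathscr N|^{1/2}m^{K\epsilon^{1/2}},$$
where $K$ does not depend on $\epsilon$. It remains to show that $|\mathscr N|\le m^{\kappa+o(1)}$. This is a form of the shallow packing lemma (Dutta, Ezra and Ghosh (2015), Mustafa (2015)), and we include the short argument.

Draw $N=\lceil16dm/r\rceil$ points independently from $\nu/m$. Haussler, Littlestone and Warmuth (1994) give a rule that forms a set $\hat D$ from the sample and the trace of $D$ on it, and satisfies $E\nu(\hat D\triangle D)/m\le2d/N$ for every $D\in\mathscr D$. Let $k=\lceil300d^2/\epsilon\rceil$ and $D\in\mathscr N$. By Markov's inequality, each of the following has probability at least $3/4$: that $\nu(\hat D\triangle D)\le r/2$, and that $D$ contains at most $k$ sample points. So for some sample both hold for at least half of $\mathscr N$. These members have distinct traces, because their mutual distances exceed $r$. Hence $|\mathscr N|\le2\pi_k(N)\le m^{\kappa+o(1)}$.

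(iii) Fix $0<\gamma<\kappa$. For some $k$ and arbitrarily large $N$, there is a set $A$ with $|A|\le N$ on which $\mathscr D$ has at least $N^\gamma$ traces of size at most $k$. Select the most frequent size $l\ge1$, and partition $A$ at random into $A_1,\ldots,A_l$. For some partition, at least $cN^\gamma$ traces have exactly one point in each part. Regard them as words of length $l$.

Group the prefixes of length $l-1$ by the largest power of two not exceeding their number of continuations. Keep the group that accounts for the most words, and delete words so that each kept prefix has exactly that power of two, say $n_l$, as its number of continuations. At least a fraction $c/\log N$ of the words survives. Repeat the operation on the set of kept prefixes, and so on. The result is a tree in which every prefix of length $j-1$ has exactly $n_j$ continuations in $A_j$, and
$$\Theta:=\sum_{j\le l}\log n_j\ge(\gamma-o(1))\log N.$$

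Let $\nu$ give mass $1+\frac12\log n_j$ to each point of $A_j$. Its total mass $m$ tends to infinity with $N$ and is at most $N(1+\log N)$. Let $\mathscr E$ consist of the members of $\mathscr D$ whose traces are words of the tree. Each has $\nu(D)=l+\Theta/2$.

Descend the tree, choosing at each step the continuation with the largest $g_t$. The parts $A_j$ are disjoint, so the variables examined at one step are independent of the earlier choices. The expected maximum of $n$ independent standard normal variables is at least $(2\log n)^{1/2}-K$. Therefore
$$E\max_{\mathscr E}G_\nu(D)\ge\sum_{j\le l}(1+\tfrac12\log n_j)^{1/2}\{(2\log n_j)^{1/2}-K\}\ge(1-o(1))\Theta.$$
For $\theta\to1$ and $\zeta(T)\le1$, the right side of (17) is thus at least $(\frac12-o(1))\Theta\ge(\gamma/2-o(1))\log m$. Now let $\gamma$ increase to $\kappa$ along a sequence, taking $N$ sufficiently large at each stage. ∎

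We also need designs that reproduce a given measure. Assume (1), so that $v_k\le v:=EX^2$. Let $\nu$ have total mass $m$ and atoms of mass at least one. Say that the design *follows $\nu$ on $(\sigma,\sigma']$* if the $t_k$ with $\sigma<B_k\le\sigma'$ are chosen in turn by the following rule. Each $t_k$ is an atom $t$ minimizing the ratio to $\nu\{t\}$ of the sum of the $v_j$ already assigned to $t$ in this stretch.

These ratios never differ by more than $v$. So for $\sigma\le s\le\sigma'$, the measure $sQ_s$ is a multiple of $\nu$ plus a measure of mass at most $\sigma+vm+v$. Consequently, if $m$ is large, $\sigma\ge m$, $m^2\sigma\le s\le\sigma'$ and $x^2\le2m$, then
$$x^2Q_s=\theta\nu+\zeta,\qquad\zeta(T)\le1,\qquad|\theta m-x^2|\le1. \tag{18}$$

PROOF (THEOREM 2). The first assertion follows from Theorem 1 and Lemma 4(i). Assume now that $b=\infty$ and that (1) holds.

Suppose that $\mathscr C$ is a VC class. Let $\nu$ be counting measure on a star of size $m$, and let $\mathscr E$ consist of the members of $\mathscr D$ meeting the star in one point. By (17), every measure of the form (18) with $x^2=m$ has $H\ge\eta_m:=\exp\{c(\log m)^{1/2}\}$, for large $m$. Define $\sigma_i$ by
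$$\log\sigma_i=e^{m_i/2}/(m_i^{1/2}\eta_{m_i}),$$
where the integers $m_i$ increase so quickly that $\sum1/\eta_{m_i}<\infty$ and $\sigma_i^{1/3}\ge\max(\sigma_{i-1},m_i^2)$, with $\sigma_0=1$.

Let the design follow the counting measure of a star of size $m_i$ on $(\sigma_i^{1/3},\sigma_i]$, and be arbitrary elsewhere. Put $\phi^2=m_i$ on $(\sigma_{i-1},\sigma_i]$. Then $I_0(\phi)\le\sum1/\eta_{m_i}<\infty$. By (18), each interval $[\sigma_i^{2/3},\sigma_i]$ contributes at least $1/3$ to $I(\phi)$. Theorem 1 gives the conclusion.

If $\mathscr C$ is not a VC class, put $n_i=i!$ and let the $t_k$, $n_{i-1}<k\le n_i$, be distinct points forming a shattered set. Then
$$S_{n_i}(\mathscr C)\ge\sum_{k\le n_i}X_k^+-2\sum_{k\le n_{i-1}}|X_k|.$$
For every $y>0$ we have $2yEX_k^+\ge EX_k^2-EX^2I[|X|>y]$. Hence (1) gives $\sum_{k\le n}EX_k^+\ge cn$ for large $n$. By Kolmogorov's strong law, $\liminf S_{n_i}(\mathscr C)/n_i>0$ a.s., and we may take $\phi=2(\log_2s)^{1/2}$. ∎

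PROOF (THEOREM 3). Let $\phi_a^2(s)=2\log_2s+a\log_3s$. Expanding the square root and applying Theorem 1 for rational $a$, we find that $\Lambda=\inf\{a:I(\phi_a)<\infty\}$ a.s. With $L=\log_2s$, the integral $I(\phi_a)$ is finite if and only if
$$\int^\infty H(\phi_a^2(s)Q_s)\,L^{(1-a)/2}\,dL<\infty. \tag{19}$$
By Lemma 4(ii), the first factor lies between $1$ and $L^{\kappa/2+o(1)}$. Thus $3\le\Lambda\le3+\kappa$.

Fix $t_*\in T$. If $\nu(T\setminus\{t_*\})\le1$, then $H(\nu)\le K$. This follows from (7) and the bound
$$Z(\mathscr D)\le(G_\nu\{t_*\}-\nu\{t_*\})^++\max_D|G_\nu(D\setminus\{t_*\})|,$$
in which the terms are independent and the exponential of the first has mean at most $2$. In particular, the constant design has $\Lambda=3$.

Let $0<\lambda\le\kappa$. Take the $\nu_i$ of Lemma 4(iii), passing to a subsequence with $m_1$ large and $m_{i+1}\ge4m_i$. Define
$$z_i=m_i^{1-(\kappa-\lambda)/2}/\log m_i,\qquad\log_2\sigma_i=m_i/2,\qquad\log_2\sigma_i'=m_i/2+z_i.$$
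Let the design follow $\nu_i$ on $(\sigma_i,\sigma_i']$ and equal $t_*$ elsewhere. We evaluate (19) for $a>3$.

On $[m_i^2\sigma_i',\sigma_{i+1}]$, the measure $\phi_a^2(s)Q_s$ gives $T\setminus\{t_*\}$ mass at most $\phi_a^2(s)(\sigma_i'+v)/s\le1$ for large $i$. So $H$ is bounded there, and these intervals contribute a finite total. The intervals $[\sigma_i,m_i^2\sigma_i]$ and $[\sigma_i',m_i^2\sigma_i']$ have length $O(e^{-m_i/2}\log m_i)$ in the variable $L$. By (8), they also contribute a finite total.

There remain the intervals $[m_i^2\sigma_i,\sigma_i']$, of length $(1-o(1))z_i$ in $L$. On them $\phi_a^2\sim m_i$, so (18) and Lemma 4(ii), (iii) give $H=m_i^{\kappa/2+o(1)}$ uniformly. The $i$th of them therefore contributes
$$m_i^{(3+\lambda-a)/2+o(1)}.$$
Hence (19) holds for $a>3+\lambda$ and fails for $a<3+\lambda$. That is, $\Lambda=3+\lambda$. ∎

For orthants $b\le\beta$, since each point of a star must be strictly the largest in some coordinate. Likewise $b\le2\beta$ for rectangles with sides parallel to the axes. Both classes thus obey the Kolmogorov–Erdős test, and have $\Lambda=3$, for every design. In an arbitrary partially ordered set, the sets $\{s:s\ll t\}$ together with $T$ have finite breadth exactly when there is a bound on the size of configurations $x_1,\ldots,x_n,y_1,\ldots,y_n$ in which $x_i\ll y_j$ if and only if $i\ne j$. Theorem 2 therefore identifies the partial orders for which the classical test holds regardless of the design.

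For half-spaces of $R^\beta$, with $R^\beta$ adjoined, Clarkson and Shor (1989) give $\pi_k(N)=O(N^{\lfloor\beta/2\rfloor})$ for each $k$. Conversely, any $\lfloor\beta/2\rfloor$ vertices of a cyclic polytope can be separated from the others by a hyperplane. So $\kappa=\lfloor\beta/2\rfloor$, and under (1) the possible values of $\Lambda$ fill $[3,3+\lfloor\beta/2\rfloor]$.

If (1) holds and $EX^2I[|X|>y]=O(1/\log_2y)$, then $s_n^2-B_n=O(n/\log_2n)$, and $s_n^2$ may replace $B_n$ in the definition of $\Lambda$.

## 4. Integral regression functions

Suppose that the design lies in $[0,1]^\beta$ and that $\mu(t_k)+X_k$ is observed at $t_k$. Let $F$ be a distribution function on the cube, and let $F_n$ be the empirical distribution function of $t_1,\ldots,t_n$. The integral regression function and Brunk's estimator of it are
$$M(t)=\int_{[0,t]}\mu\,dF,\qquad M_n(t)=n^{-1}\sum_{\{k\le n:\,t_k\ll t\}}\{\mu(t_k)+X_k\}.$$
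We take $\mu$ to be continuous and of strictly bounded variation in the sense of Wright (1981), that is, of bounded Hardy–Krause variation. Under (1), and with $\sup|F_n-F|=O((n^{-1}\log_2n)^{1/2})$, his Theorem 3 shows that the uniform error is a.s. of at most that order. When $F_n$ converges slightly faster, all nondecreasing boundaries for the error can be classified.

**THEOREM 4.** *Assume (1), let $\mu$ be as above, and suppose that $\sup_t|F_n(t)-F(t)|=O((n\log_2n)^{-1/2})$. For every positive nondecreasing $\phi$,*
$$P\big[\sup_t|M_n(t)-M(t)|>n^{-1}B_n^{1/2}\phi(B_n)\ \text{i.o.}\big]=0\ \text{or}\ 1$$
*according as $I_0(\phi)$ is finite or infinite.*

PROOF. Summation by parts, as in the proof of Theorem 3 of Wright (1981), gives
$$\sup_t|EM_n(t)-M(t)|\le K\sup_t|F_n(t)-F(t)|.$$
Since $B_n\asymp n$, it follows that $n\sup_t|M_n(t)-M(t)|$ differs from $\max_{C\in\mathscr W}|S_n(C)|$ by $O(h(B_n))$. Apply Theorem 2, in the form (4), to $\{X_k\}$ and to $\{-X_k\}$. The two sequences have the same $B_n$, and (4) is unaffected by a term of order $h(B_n)$. ∎

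In particular, under these hypotheses the band
$$M_n(t)\pm n^{-1}\{B_n(2\log_2B_n+a\log_3B_n)\}^{1/2}$$
a.s. contains the whole function $M$ for all large $n$ if $a>3$, and a.s. fails to do so infinitely often if $a\le3$. This holds in every dimension. The condition on $F_n$ is met, for example, when $F$ is uniform and the design is a Halton sequence, whose discrepancy is $O(n^{-1}(\log n)^\beta)$.
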